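\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\tr}[1]{\mathrm{tr}( #1 )}
\newcommand{\etr}[1]{\mathrm{etr}( #1 )}
\newcommand{\vect}[1]{\mathrm{vec}( #1 )}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\real}[1]{\mathbb{R}^{#1}}
\newcommand{\SO}{\mathrm{SO}(3)}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{An Elementary Proof of the Construction of the Matrix Fisher--Gaussian Distribution on $\SO\times\real{n}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, an elementary proof is given for the theorem of Wang and Lee that the matrix Fisher--Gaussian (MFG) distribution on $\SO\times\real{n}$ arises by conditioning a $(9+n)$-variate Gaussian whose cross-covariance is tangent to $\SO$.
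Along the principal axes, the nine ambient matrix entries are uncorrelated, and each component of the vector that couples the attitude to the linear variables involves only two of them.
One change of variables therefore splits the Gaussian, and the density is read off without block inversion or trace identities for Kronecker products and the hat map.
The proof covers all parameters of the original theorem.
As in that theorem, when the proper singular values are not all positive, the Gaussian is only a formal kernel, which is restricted and normalized.
It is also shown that every MFG is a limit of ordinary conditional distributions of a true Gaussian, whose parameters are modified in those cases.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{ttitude} estimation with a biased gyroscope calls for a joint distribution of a rotation matrix and a Euclidean vector.
The multiplicative extended Kalman filter \cite{lefferts} uses a Gaussian distribution in local coordinates, which is appropriate while the attitude uncertainty is small.
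For large uncertainties, one needs a distribution defined on $\SO\times\real{n}$ itself.

Directional statistics obtains such models by conditioning a Gaussian distribution onto a submanifold.
Downs \cite{downs} derived the matrix Fisher distribution in this way.
It was studied further in \cite{khatri} and applied to attitude estimation in \cite{lee}.
Mardia and Sutton \cite{mardia} coupled an angle with a linear variable by conditioning a trivariate Gaussian onto a cylinder.

Wang and Lee \cite{wang} combined these ideas in the matrix Fisher--Gaussian (MFG) distribution, which has since been used for pose estimation as well \cite{chen}.
Their main theorem \cite[Theorem 1]{wang} identifies MFG as a conditioned Gaussian whose cross-covariance lies in a tangent space of $\SO$.
This explains why $3n$ parameters describe the angular--linear correlation.
Their proof, the only one known to us, starts from the conditional--marginal factorization of a partitioned Gaussian.
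It then evaluates the marginal exponent, the Schur complement and the conditional mean in three separate calculations, each of which converts a Kronecker product into a trace.

Two recent constructions are closely related.
Aboussalah \cite[Proposition 2]{aboussalah} extends the Mardia--Sutton construction to spheres, where the directional block of the covariance is isotropic, and also writes that model as a regression with independent noise.
Wang, Gui and Zhong \cite[Theorem 3.1]{gui} restrict a matrix Gaussian, specified by its precision matrix, to an extended special Euclidean group and complete the square.
These concern different families and do not contain the theorem of Wang and Lee.

In this paper, we prove that theorem by working with the covariance, before any density is written down.
The device of subtracting a regression to obtain an uncorrelated residual is classical \cite[Section 2.5]{anderson}, and the principal-axis coordinates and the residual both appear in the canonical form of MFG in \cite{wang}, where they are used after conditioning.
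Our observation is that in the ambient space, before conditioning, the same coordinates reduce the theorem to the covariances of three expressions with two uncorrelated terms each.
No result of \cite{wang} is used, nor is the formula for a conditional Gaussian distribution.

Section II fixes the notation.
Section III defines MFG, proves the theorem, and discusses the meaning of the conditioning.
Section IV concludes.

\section{Matrix Fisher Distribution and Gaussian Kernels}

\subsection{Notations and Some Facts}

We write $e_i$ for the standard basis vectors of $\real{3}$, $I$ for the $3\times3$ identity, $\norm{\cdot}$ for the Euclidean or Frobenius norm, and $\etr{A}=e^{\tr{A}}$.
The operator $\mathrm{vec}$ stacks columns, so $\vect{R^T}$ lists the rows of $R$.
The hat map is given by $\hat{a}b=a\times b$, and $\vee$ is its inverse.
For a cyclic permutation $(i,j,k)$ of $(1,2,3)$, a skew-symmetric $A$, and $V\in\SO$,
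\begin{equation}\label{eqn:hat}
\hat e_i=e_ke_j^T-e_je_k^T,\quad (A^\vee)_i=A_{kj},\quad \widehat{Va}=V\hat aV^T .
\end{equation}

The matrix Fisher distribution $\mathcal{M}(F)$, for $F\in\real{3\times3}$, has the density $\etr{FR^T}/c(F)$ relative to the Haar probability measure on $\SO$, where $c(F)$ is the normalizing constant.

\subsection{Gaussian Kernels}

Let $m\in\real{N}$ and $C=C^T\in\real{N\times N}$.
For affine functions of $z\in\real{N}$, define the symmetric bilinear form
\begin{equation*}
\cov(a^Tz+\alpha,\ b^Tz+\beta)=a^TCb,
\end{equation*}
and apply it entrywise to vectors and matrices.
Two functions are \textit{uncorrelated} if this form vanishes on them.
If $C$ is invertible, the \textit{Gaussian kernel} with mean $m$ and covariance $C$ is
\begin{equation*}
g(z)=\exp\{-\tfrac12(z-m)^TC^{-1}(z-m)\}.
\end{equation*}
For $C\succ0$, these are the usual covariance and the unnormalized density of $\mathcal{N}(m,C)$.

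We need only the rule for a change of variables.
If $w=L(z-m)$, and both $L$ and $\cov(w,w)=LCL^T$ are invertible, then $C^{-1}=L^T\cov(w,w)^{-1}L$ exists, and
\begin{equation}\label{eqn:change}
g(z)=\exp\{-\tfrac12w^T\cov(w,w)^{-1}w\}.
\end{equation}
This does not require $C$ to be positive definite.

\section{Matrix Fisher--Gaussian Distribution}

We first recall the distribution, and then derive it from a Gaussian kernel.

\begin{definition}[\cite{wang}]\label{def:MFG}
Let $\mu\in\real{n}$, $\Sigma=\Sigma^T\in\real{n\times n}$, $P\in\real{n\times3}$, $U,V\in\SO$ and $S=\mathrm{diag}(s_1,s_2,s_3)$ satisfy
\begin{equation}\label{eqn:Sigmac}
\Sigma_c\triangleq\Sigma-P(\tr{S}I-S)P^T\succ0 .
\end{equation}
Put $F=USV^T$, and for $(R,x)\in\real{3\times3}\times\real{n}$ define
\begin{gather*}
Q=U^TRV,\qquad \nu_R=(QS-SQ^T)^\vee,\\
\varepsilon=x-\mu-P\nu_R .
\end{gather*}
Then $\mathcal{MG}(\mu,\Sigma,P,U,S,V)$ is the distribution on $\SO\times\real{n}$ whose density relative to the product of Haar and Lebesgue measures is
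\begin{equation}\label{eqn:MFG}
p(R,x)=\frac{\etr{FR^T}\exp\{-\frac12\varepsilon^T\Sigma_c^{-1}\varepsilon\}}{c(F)\sqrt{(2\pi)^n\det\Sigma_c}} .
\end{equation}
\end{definition}

Definition 2.A of \cite{wang} requires $s_1\geq s_2\geq|s_3|$, and Definition 2.B requires $s_1\geq s_2\geq s_3\geq0$ or $s_1\leq s_2\leq s_3\leq0$.
We impose no order or sign on the $s_i$, so both are included.

\subsection{Geometric Construction}

As in \cite{wang}, to \textit{condition} a kernel on $R^TR=I$ and $\det R=1$ is to restrict it to $\SO\times\real{n}$ and normalize it there.

\begin{theorem}[Wang and Lee]\label{thm:main}
Take any parameters as in Definition \ref{def:MFG}.
Let $M=UV^T$ and $K=VSV^T$.
Let $t_i=\mathrm{vec}[(M\widehat{Ve_i})^T]$, $i=1,2,3$, which span the tangent space of $\SO$ at $M$, and let $P_R=P[t_1,t_2,t_3]^T$.
For invertible $S$, let $g$ be the Gaussian kernel in $z=(\vect{R^T},x)\in\real{9+n}$ with
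\begin{equation}\label{eqn:ambient}
m=\begin{bmatrix}\vect{M^T}\\ \mu\end{bmatrix},\qquad
C=\begin{bmatrix}I\otimes K^{-1}&P_R^T\\ P_R&\Sigma\end{bmatrix}.
\end{equation}
For singular $S$, let $g$ be the pointwise limit of these kernels as invertible diagonal matrices tend to $S$.
Then $g$ is well defined, and conditioning it on $R^TR=I$ and $\det R=1$ gives $\mathcal{MG}(\mu,\Sigma,P,U,S,V)$.
\end{theorem}

\begin{proof}
Suppose first that $S$ is invertible.
By \eqref{eqn:ambient}, the rows of $R$ are uncorrelated, each with covariance $K^{-1}=VS^{-1}V^T$.
Thus $\cov(u^TRv,\tilde u^TR\tilde v)=(u^T\tilde u)(v^TK^{-1}\tilde v)$.
Taking columns of $U$ and $V$ shows that
\begin{equation}\label{eqn:Q}
\text{the $Q_{ij}$ are uncorrelated, with variances $1/s_j$.}
\end{equation}
Since $M\widehat{Ve_i}=U\hat e_iV^T$, the definition of $P_R$ says that
\begin{equation}\label{eqn:xQ}
\cov(x_l,Q)=\textstyle\sum_i P_{li}\hat e_i,\qquad l=1,\ldots,n .
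\end{equation}

For cyclic $(i,j,k)$, the $i$-th component of $\nu_R$ is
\begin{equation*}
\nu_i=s_jQ_{kj}-s_kQ_{jk}.
\end{equation*}
The three components involve disjoint pairs of entries.
By \eqref{eqn:Q}, they are uncorrelated, and
\begin{equation}\label{eqn:nu}
\cov(\nu_i,Q)=\hat e_i,\qquad \cov(\nu_i,\nu_i)=s_j+s_k .
\end{equation}
By \eqref{eqn:xQ} and \eqref{eqn:nu}, $\varepsilon=x-\mu-P\nu_R$ is uncorrelated with $Q$, and so with $\nu_R$.
Hence $\cov(\varepsilon,\varepsilon)=\Sigma-P\cov(\nu_R,\nu_R)P^T=\Sigma_c$.

The pair $w=(Q-I,\varepsilon)$ is linear in $z-m$, and it determines first $R$ and then $x$.
So \eqref{eqn:change} applies, and gives
\begin{equation}\label{eqn:split}
g=\exp\Big\{-\frac12\sum_{j}s_j\norm{Qe_j-e_j}^2-\frac12\varepsilon^T\Sigma_c^{-1}\varepsilon\Big\}.
\end{equation}
The right hand side is continuous in $S$ on the open set \eqref{eqn:Sigmac}.
Thus the limit for singular $S$ exists and also satisfies \eqref{eqn:split}.

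For $R\in\SO$, the columns of $Q$ are unit vectors, so $\norm{Qe_j-e_j}^2=2-2Q_{jj}$.
As $\sum_js_jQ_{jj}=\tr{FR^T}$, the restriction of \eqref{eqn:split} is a constant multiple of \eqref{eqn:MFG}.
\end{proof}

\subsection{Interpretation and Relation to the Original Statement}

The proof shows that $C\succ0$ exactly when $S\succ0$.
In that case, the ambient Gaussian is the regression model
\begin{equation}\label{eqn:regression}
x=\mu+P\nu_R+\varepsilon,
\end{equation}
where $\varepsilon\sim\mathcal{N}(0,\Sigma_c)$ is independent of $R$.
A constraint on $R$ changes the distribution of $R$ and leaves \eqref{eqn:regression} intact.

The two expressions that the original proof obtains from trace identities are both explained by \eqref{eqn:nu}.
The component $\nu_i$ is the linear function of $Q$ whose covariance with $Q$ is the tangent vector $\hat e_i$, and $\tr{S}I-S$ is the ambient covariance of $\nu_R$.
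Given \eqref{eqn:Q}, the only arithmetic involved is $s\cdot s^{-1}=1$ and $s^2\cdot s^{-1}=s$.

\begin{remark}
Theorem \ref{thm:main} concerns the same kernel as \cite[Theorem 1]{wang}, including for singular $S$.
There, $P_R$ is written as $[P,0_{n\times6}][t_1,\ldots,t_9]^T$, in which $t_4,\ldots,t_9$ are multiplied by zero.
The kernel is taken in the factored form \cite[(20)]{wang}, whose exponent is
\begin{equation*}
-\tfrac12y^TWy-\tfrac12 r^T\Delta^{-1}r,
\end{equation*}
where $y=\vect{R^T-M^T}$, $W=I\otimes K$, $r=x-\mu-P_RWy$ and $\Delta=\Sigma-P_RWP_R^T$.
For invertible $S$, this is the usual factorization of $g$, and the terms of \eqref{eqn:split} that are quadratic in $x$ show that $\Delta=\Sigma_c$.
This equality extends to singular $S$ by continuity.
The factored form is therefore defined and continuous on the whole set \eqref{eqn:Sigmac}, so it equals $g$ there.
\end{remark}

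\begin{remark}
The argument applies to $\mathrm{SO}(d)$ for any $d\geq2$.
Index the tangent directions and the columns of $P$ by pairs $j<k$, and use the tangent vectors $U(e_ke_j^T-e_je_k^T)V^T$ and the components $s_jQ_{kj}-s_kQ_{jk}$.
Different components again involve disjoint entries.
Theorem \ref{thm:main} and its proof carry over once $\tr{S}I-S$ is replaced by $\mathrm{diag}(s_j+s_k)_{j<k}$.
\end{remark}

\subsection{Conditioning as a Limit}

This subsection is a supplement and is not needed for Theorem \ref{thm:main}.
The set $\SO$ has measure zero in $\real{3\times3}$, and $g$ is not integrable unless $S\succ0$.
Nevertheless, \eqref{eqn:split} gives every MFG a description by ordinary conditional probabilities.
We use the familiar device of adding a quadratic term that is constant on the manifold, as is done for Fisher--Bingham distributions \cite{kume}.

\begin{proposition}\label{prop:limit}
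In the setting of Theorem \ref{thm:main}, choose $\kappa\geq0$ with $S+\kappa I\succ0$.
Then $g\exp\{-\frac{\kappa}{2}\norm{R}^2\}$ is proportional to a nondegenerate Gaussian density on $\real{9+n}$.
Under this density, the distribution of $(R,x)$ given that $R$ belongs to
\begin{equation*}
A_\delta=\{R\in\real{3\times3}\,\big|\ \|R^TR-I\|\leq\delta,\ \det R>0\}
\end{equation*}
converges weakly to $\mathcal{MG}(\mu,\Sigma,P,U,S,V)$ as $\delta\downarrow0$.
\end{proposition}

\begin{proof}
Since $\norm{R}=\norm{Q}$, equation \eqref{eqn:split} shows that in the affine coordinates $(Q,\varepsilon)$ the function is a product of Gaussian kernels, with variance $1/(s_j+\kappa)>0$ for $Q_{ij}$ and covariance $\Sigma_c\succ0$ for $\varepsilon$.
So it defines a nondegenerate Gaussian distribution under which $\varepsilon\sim\mathcal{N}(0,\Sigma_c)$ is independent of $R$.
The density $\phi$ of $R$ is continuous and positive.
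On $\SO$ it is proportional to $\etr{FR^T}$, because $\norm{R}^2=3$ there.

For $0<\delta<1$, the set $A_\delta$ is compact, has nonempty interior, and is invariant under left multiplication by $\SO$, which preserves Lebesgue measure.
These sets decrease to $\SO$ as $\delta\downarrow0$.
Every weak limit point of the uniform distributions on $A_\delta$ is thus a left-invariant probability measure on $\SO$.
By compactness, these distributions converge to the Haar measure.
Weighting them by $\phi$ shows that the distribution of $R$ given $R\in A_\delta$ converges to $\mathcal{M}(F)$.
The conditioning changes neither the distribution of $\varepsilon$ nor its independence of $R$, and $x=\mu+P\nu_R+\varepsilon$ is continuous in $(R,\varepsilon)$.
The joint limit therefore has the density \eqref{eqn:MFG}.
\end{proof}

If $S\succ0$, one may take $\kappa=0$, and the Gaussian is exactly \eqref{eqn:ambient}.
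For $\kappa>0$ it is a different Gaussian, whose cross-covariance need not be tangent to $\SO$.

\section{Conclusion}

We have reproved the construction of the matrix Fisher--Gaussian distribution by Wang and Lee over its full range of parameters, by a single change of variables in the ambient space.
Along the principal axes, the tangential cross-covariance says that $x-P\nu_R$ is uncorrelated with $R$.
The Gaussian kernel then splits, and the constraint is used only to replace the squared lengths of three columns by one.

\end{document}
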